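\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SN}{\operatorname{SN}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Failure of weak additivity for the minimal output R\'enyi entropy of order $p<1/2$ and for the zero-error entanglement cost, with applications to semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal output R\'enyi entropy of order $p>1$ is known to be additive up to a dimension-independent factor. We prove that this fails for every $p\in[0,1/2)$. There are channels with $d$-dimensional output whose minimal output entropy is at least $\frac12(1-2p)^2\ln d$, while its regularization is bounded independently of $d$. We also construct, for any $r$ and $n$, a bipartite state of Schmidt number at least $r$ whose $n$-th tensor power has Schmidt number at most $6rn$.

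It follows that the zero-error entanglement cost is not lower semicontinuous in infinite dimensions: it can be infinite at a state and arbitrarily small along a sequence of its local truncations. For the von Neumann entropy the question remains open. We show that the formula for the ordinary entanglement cost can hold for all infinite-dimensional states only if the entanglement of formation is weakly additive up to an additive constant.
\end{abstract}

\tableofcontents

\section{Introduction}

In the recent articles \cite{LCB,AFW}, Shirokov developed a method for proving one-sided estimates for characteristics of infinite-dimensional quantum systems. Such an estimate bounds a function $f$ from below on the $\varepsilon$-neighbourhood of a state $\rho$. It is called a \emph{faithful local lower bound} if it tends to $f(\rho)$ as $\varepsilon\to0$. One exists exactly when $f$ is lower semicontinuous at $\rho$.

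An important use of these estimates is recalled in \cite[Section 4.5]{AFW}. They give the converse part of the theorem of Yamasaki, Kuroiwa, Hayden and Lami \cite{YKHL}, which identifies the entanglement cost with the regularized entanglement of formation,
\begin{equation}\label{formula}
E_C(\rho)=E_F^\infty(\rho),
\end{equation}
for bipartite states having a marginal of finite entropy.

This article starts from the question of what happens to regularized quantities when no constraint is imposed on the state. The first obstacle is finite-dimensional. If a single-copy quantity $f$ can be arbitrarily large while its regularization $f^\infty$ stays bounded, then a direct sum of such examples destroys the lower semicontinuity of $f^\infty$. So one needs the inequality
\begin{equation}\label{weak}
f\leq K(f^\infty+1)
\end{equation}
with a constant $K$ independent of the dimension. This is a relaxed form of \emph{weak additivity}, $f\leq Kf^\infty$. In Section 5.2 we prove that the validity of (\ref{formula}) for all states would imply (\ref{weak}) both for the entanglement of formation and for the minimal output von Neumann entropy.

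Exact additivity of the minimal output R\'enyi entropy $S_p^{\min}$ fails for $p>1$ \cite{HW}, for $p=1$ \cite{Hastings} and for $p$ near zero \cite{CHLMW}. Additive gaps can be unbounded \cite{Wang}. However, a two-copy violation lowers the value per copy by at most a factor of two. Montanaro \cite{Montanaro} asked whether many copies can do substantially more. Guo, Yao and Zhou \cite{GYZ} recently showed that for $p>1$ they cannot: $S_p^{\min}$ is weakly additive for every $p\in(1,+\infty]$. For the Schmidt number, Yue and Chitambar \cite{YC} found states for which it stays constant over any prescribed number of copies. To our knowledge, no counterexample to (\ref{weak}) was known for $S_p^{\min}$ of any order, or for the logarithm of the Schmidt number.

We give counterexamples of both kinds.
\begin{itemize}
\item For each $p\in[0,1/2)$ there are channels with output dimension $d$ for which $S_p^{\min}$ is of the largest possible order $\ln d$, while $S_p^\infty$ is bounded (Theorem \ref{main-1} and Corollary \ref{cor-1}).
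\item For any $r$ and $n$ there is a state whose exact preparation needs at least $\log_2r$ ebits, while $n$ copies of it can be prepared exactly from a maximally entangled state worth $\log_2r+\log_2(6n)$ ebits (Theorem \ref{main-2}). Hence the zero-error entanglement cost has no faithful local lower bound at some infinite-dimensional states (Corollary \ref{cor-2}).
\end{itemize}
We do not decide (\ref{weak}) for $S_p^{\min}$ with $1/2\leq p\leq1$, nor whether (\ref{formula}) holds for all states.

The two constructions share one idea. The $n$-copy vector is a linear functional on a commutative algebra, evaluated on the product of the inputs of all the copies. Its Schmidt rank is then bounded by the growth of the algebra, which can be far slower than the $n$-th power of the single-copy rank.

\section{Preliminaries}

All Hilbert spaces are complex and separable, and all logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

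The \emph{R\'enyi entropy} of a state is $S_p(\rho)=\frac{1}{1-p}\ln\Tr\rho^p$. By convention $S_0(\rho)=\ln\rank\rho$, and $S_1=S$ is the von Neumann entropy. The function $p\mapsto S_p(\rho)$ is nonincreasing. For a finite-dimensional channel $\Phi$ put
$$
S_p^{\min}(\Phi)\doteq\min_{\|\phi\|=1}S_p(\Phi(|\phi\rangle\langle\phi|)),\qquad
S_p^\infty(\Phi)\doteq\inf_n\frac1nS_p^{\min}(\Phi^{\otimes n}).
$$
Here and in the other regularizations below, the infimum equals the limit by subadditivity.

The \emph{Schmidt number} $\SN(\rho)$ of a bipartite state is the least $r$ such that $\rho$ lies in the closed convex hull of the pure states of Schmidt rank at most $r$ \cite{TH}. It is $+\infty$ if there is no such $r$. It is lower semicontinuous and does not increase under local filtering or local partial traces. In finite dimensions it is the least Schmidt rank of a maximally entangled state from which $\rho$ can be prepared exactly by local operations and classical communication (LOCC). The \emph{zero-error entanglement cost} is
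$$
E_C^0(\rho)\doteq\inf_n\frac1n\ln\SN(\rho^{\otimes n}).
$$

A \emph{standard Gaussian matrix} $G$ has independent centred circular complex Gaussian entries with $\EE|G_{ab}|^2=1$. We use the following textbook facts \cite{AS}.
\begin{itemize}
\item[(G1)] The unit ball of an $N$-dimensional complex normed space contains an $\epsilon$-net of at most $(1+2/\epsilon)^{2N}$ points.
\item[(G2)] If $\|Z\|_2\leq1$ then $\Pr(|\Tr GZ|>t)\leq e^{-t^2}$.
\item[(G3)] If a real function $f$ is $1$-Lipschitz for $\|\cdot\|_2$ then $\Pr(f(G)\leq\EE f(G)-t)\leq e^{-t^2}$.
\end{itemize}

\section{The minimal output R\'enyi entropy}

\subsection{Basic lemmas}

Let $V=\CC^d$, let $\kappa$ be a positive integer and put $m=\kappa d$. For a linear map $G:V\otimes V\to\CC^m$ and $N\geq2$ consider the space of symmetric tensors
$$
L_N(G)\doteq\left\{\phi\in\Sym^NV\;\middle|\;(G\otimes I^{\otimes(N-2)})\phi=0\right\}.
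$$
Our channel $\Phi_G$ has input space $L_3(G)\subset V^{\otimes3}$ and discards the first two factors. In other words, it takes three bosons subject to $m$ two-particle constraints and keeps one of them.

The first lemma says that any $\kappa d$ constraints can be satisfied by a number of bosons proportional to $d$. Its proof is a Hilbert series estimate of the kind used by Golod and Shafarevich \cite{GS} and by Fr\"oberg \cite{Froberg}. Symmetric tensors annihilated by given forms also underlie the tests for entangled subspaces in \cite{JLV}.

\begin{lemma}\label{exist}
If $2\leq N<0.08\,d/\kappa$ then $L_N(G)\neq0$ for every $G$.
\end{lemma}

\begin{proof}
The rows of $G$ define quadratic forms $g_j=\sum_{a,b}G_{j,ab}x_ax_b$ in $\mathcal{R}=\CC[x_1,\dots,x_d]$. Let $J$ be the ideal they generate. Identify $\phi\in\Sym^NV$ with the functional $x_{i_1}\cdots x_{i_N}\mapsto\phi_{i_1\dots i_N}$ on $\mathcal{R}_N$. Then $L_N(G)$ is the dual of $(\mathcal{R}/J)_N$.

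For a graded quotient $Q$ of $\mathcal{R}$ and $z\in(0,1)$ put $Z_Q(z)=\sum_tz^t\dim Q_t$. This series converges, since $Z_{\mathcal{R}}(z)=(1-z)^{-d}$. For any quadratic form $g$ we have
$$
\dim(Q/gQ)_t\geq\dim Q_t-\dim Q_{t-2},
$$
and hence $Z_{Q/gQ}(z)\geq(1-z^2)Z_Q(z)$. Applying this $m$ times with $z=1/(4\kappa)$ gives
$$
\ln Z_{\mathcal{R}/J}(z)\geq m\ln(1-z^2)-d\ln(1-z)\geq dz-\frac{\kappa dz^2}{1-z^2}\geq\frac{11}{15}\,dz.
$$
If $(\mathcal{R}/J)_N=0$ then all the higher components vanish too, and so
$$
Z_{\mathcal{R}/J}(z)\leq\sum_{t<N}z^t\dim\mathcal{R}_t\leq e^N(1-z/e)^{-d}\leq e^{N+0.41dz}.
$$
Together these estimates give $N\geq0.32\,dz=0.08\,d/\kappa$.
\end{proof}

The other lemmas show that already three bosons must occupy many modes. For the rank this is a dimension count.

\begin{lemma}\label{generic}
Let $\kappa\geq2$. For all $G$ outside a proper algebraic subset, the one-particle marginal of every nonzero $\phi\in L_3(G)$ has rank greater than $\sqrt{6d}$.
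\end{lemma}

\begin{proof}
If the marginal of $\phi\in\Sym^3V$ has rank $k$ and support $U$, then $\phi\in\Sym^3U$. Up to scaling, such tensors form a constructible set of dimension at most $k(d-k)+\binom{k+2}{3}-1$.

The contractions of $\phi$ in the third factor span a $k$-dimensional subspace of $V\otimes V$. The condition $\phi\in L_3(G)$ says that $G$ vanishes on this subspace, which is $mk$ independent linear conditions on $G$. So the maps $G$ admitting such a tensor form a set of dimension less than $md^2$ whenever
$$
k(d-k)+\binom{k+2}{3}\leq mk,\quad\text{that is,}\quad d+\frac{(k-1)(k-2)}{6}\leq m.
$$
This holds for all $1\leq k\leq\sqrt{6d}$.
\end{proof}

For $p>0$ we need a quantitative version. Its proof follows the pattern of restricted isometry arguments in low-rank matrix recovery \cite{RFP,CP}, but it must treat all the contractions of $\phi$ together. Call a linear map $X:\CC^k\to V\otimes V$ \emph{$j$-supported} if its range lies in $U\otimes U'$ for some subspaces $U,U'\subseteq V$ of dimension at most $j$.

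\begin{lemma}\label{gauss}
Let $\kappa\geq25000$. There is a map $G$ such that the following claims hold for all $1\leq j,k\leq d$ and all $j$-supported $X:\CC^k\to V\otimes V$.
\smallskip

\noindent{\rm A)} $\|GX\|_1\leq8\sqrt{dj+j^2k+mk}\;\|X\|_2$.
\smallskip

\noindent{\rm B)} If $dj+j^2k\leq mk/25000$ then $\|GX\|_1\geq\sqrt{m/2}\,\|X\|_1-0.1\sqrt{mk}\,\|X\|_2$.
\end{lemma}

\begin{proof}
Let $G$ be standard Gaussian and fix $j$ and $k$. Every $j$-supported $X$ with $\|X\|_2=1$ can be written as $X=(u\otimes v)Z$, where $u,v:\CC^j\to V$ are contractions and $Z:\CC^k\to\CC^j\otimes\CC^j$ satisfies $\|Z\|_2=1$.
\smallskip

A) Put $w=dj+j^2k+mk$. It suffices to bound the four-linear form $\Tr[YG(u\otimes v)Z]$ over all contractions $u$, $v$ and $Y:\CC^m\to\CC^k$ and all $Z$ with $\|Z\|_2\leq1$. Take $1/8$-nets in these four unit balls. By (G1) their product has at most $17^{4w}\leq e^{12w}$ points. By multilinearity the supremum of the modulus of the form is at most twice its maximum on the net. By (G2) this maximum exceeds $4\sqrt w$ with probability at most $e^{-4w}\leq e^{-4m}$.
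\smallskip

B) First fix any $X':\CC^k\to V\otimes V$ with $\|X'\|_2\leq1$. Write $X'=W|X'|$ with an isometry $W$. Then $\Gamma=GW$ is a standard Gaussian $m\times k$ matrix and $\|GX'\|_1\geq\Tr|\Gamma||X'|$. By unitary invariance $\EE|\Gamma|=\mu I$ for some $\mu$. We have $\EE\Tr|\Gamma|^2=mk$ and $\EE\Tr|\Gamma|^4=mk(m+k)$, so H\"older's inequality gives $\mu\geq m/\sqrt{m+k}\geq\sqrt{m/2}$. The function $G\mapsto\|GX'\|_1$ is $1$-Lipschitz. Hence, by (G3),
\begin{equation}\label{fixed}
\|GX'\|_1\geq\sqrt{m/2}\,\|X'\|_1-0.05\sqrt{mk}
\end{equation}
except with probability $e^{-mk/400}$.

Take $\epsilon$-nets for $u$, $v$ and $Z$ with $\epsilon=10^{-3}$. Their product has at most $2001^{4(dj+j^2k)}\leq e^{mk/800}$ points. So (\ref{fixed}) holds for all net points $X'=(u'\otimes v')Z'$, except with probability $e^{-mk/800}\leq e^{-31d}$.

For a suitable net point, $X-X'$ is a sum of three $j$-supported maps of Hilbert--Schmidt norm at most $\epsilon$. Thus $\|X-X'\|_1\leq3\epsilon\sqrt k$, and claim A gives $\|G(X-X')\|_1\leq24\epsilon\sqrt{2mk}$. Claim B follows, since $0.05+3\epsilon+24\sqrt2\,\epsilon<0.1$.
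\smallskip

The total failure probability over all $j$ and $k$ is at most $d^2(e^{-4m}+e^{-31d})<1$.
\end{proof}

Put $K_0=10^{13}$ (we make no attempt to optimize constants) and
$$
T_{p,d}\doteq\min\left\{\ln d,\;\frac{1}{p(1-2p)}\right\},\qquad p\in(0,1/2).
$$

\begin{lemma}\label{entropy}
Let $d\geq3$, $p\in(0,1/2)$ and $\kappa\geq K_0T_{p,d}^2$. If $G$ is the map from Lemma \ref{gauss}, then the one-particle marginal $\varrho$ of every unit vector $\phi\in L_3(G)$ satisfies
$$
S_p(\varrho)\geq\tfrac12(1-2p)^2\ln d.
$$
\end{lemma}

\begin{proof}
Let $\phi=\sum_{i=1}^ds_i\,\xi_i\otimes e_i$ be a Schmidt decomposition, with $\xi_i\in V\otimes V$, $e_i\in V$ and $s_1\geq s_2\geq\dots\geq0$. By symmetry all three one-particle marginals equal $\varrho=\sum_is_i^2|e_i\rangle\langle e_i|$. Put
$$
\gamma=\frac32-p,\qquad\theta=\frac{1-2p}{2-2p}<\frac12,
$$
and let $k$ be an index maximizing $i^\gamma s_i$. We claim that $k>d^\theta$.

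Suppose that $k\leq d^\theta$. Let $X:\CC^k\to V\otimes V$ be the isometry with columns $\xi_1,\dots,\xi_k$. Since $s_k>0$ and $\phi\in L_3(G)$, we have $GX=0$.

Put $j_r=\min\{4^rk,d\}$. Let $P_r$ be the projector onto the span of $e_1,\dots,e_{j_r}$, and let $\Pi_r=P_r\otimes P_r$. We have $I-\Pi_r\leq(I-P_r)\otimes I+I\otimes(I-P_r)$ and $s_i\leq s_k(k/i)^\gamma$. Therefore
$$
\|(I-\Pi_r)X\|_2^2\leq\frac{\|((I-\Pi_r)\otimes I)\phi\|^2}{s_k^2}\leq\frac{2}{s_k^2}\sum_{i>4^rk}s_i^2\leq2k^{2\gamma}\int_{4^rk}^\infty\frac{dx}{x^{2\gamma}}.
$$
Since $2\gamma-1=2(1-p)\geq1$, it follows that
\begin{equation}\label{tail}
\|(I-\Pi_r)X\|_2\leq\sqrt{2k}\;4^{-r(1-p)}\leq\sqrt{2k}\;2^{-r}.
\end{equation}

We now estimate $\|G\Pi_7X\|_1$ in two ways. The map $\Pi_7X$ is $j_7$-supported. Since $k^2\leq d$, we have $dj_7+j_7^2k\leq(4^7+4^{14})dk\leq mk/25000$. Also $\|\Pi_7X\|_2\leq\sqrt k$, and (\ref{tail}) gives $\|\Pi_7X\|_1\geq k(1-\sqrt2/128)$. So Lemma \ref{gauss}B yields
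\begin{equation}\label{head}
\|G\Pi_7X\|_1\geq0.59\,k\sqrt m.
\end{equation}

On the other hand, $GX=0$ implies
$$
G\Pi_7X=-\sum_{r\in R}G(\Pi_{r+1}-\Pi_r)X,\qquad R=\{r\geq7\,|\,4^rk<d\}.
$$
The map $(\Pi_{r+1}-\Pi_r)X$ is $j_{r+1}$-supported, and its norm is bounded by (\ref{tail}). By Lemma \ref{gauss}A,
\begin{equation}\label{sum}
\frac{\|G\Pi_7X\|_1}{k\sqrt m}\leq8\sqrt2\sum_{r\in R}\left(\frac{2}{\sqrt\kappa}\,4^{-r(1/2-p)}+\frac{4k}{\sqrt{\kappa d}}\,4^{rp}+2^{-r}\right).
\end{equation}
Using either $|R|\leq\ln d$ or the sum of a geometric series, we get
$$
\sum_{r\in R}4^{-r(1/2-p)}\leq T_{p,d},\qquad\sum_{r\in R}4^{rp}\leq T_{p,d}\,(d/k)^p.
$$
The assumption $k\leq d^\theta$ is equivalent to $k(d/k)^p\leq\sqrt d$. So the right-hand side of (\ref{sum}) is at most $8\sqrt2\,(6T_{p,d}/\sqrt\kappa+1/64)<0.2$. This contradicts (\ref{head}) and proves the claim.

Put $M=\sum_is_i^{2p}$. From $1=\sum_is_i^2\leq s_1^{2-2p}M$ we get $s_1^{2p}\geq M^{-p/(1-p)}$. Since $s_k\geq s_1k^{-\gamma}$,
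$$
M\geq ks_k^{2p}\geq k^{1-2p\gamma}M^{-p/(1-p)}.
$$
Finally $1-2p\gamma=(1-p)(1-2p)$, and hence
$$
S_p(\varrho)=\frac{\ln M}{1-p}\geq(1-p)(1-2p)\,\theta\ln d=\tfrac12(1-2p)^2\ln d.
$$
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main-1}
Let $\kappa\geq2$ and $d\geq40\kappa$ be integers, and let $n=\lfloor d/(40\kappa)\rfloor$. Consider linear maps $G:\CC^d\otimes\CC^d\to\CC^{\kappa d}$.
\smallskip

\noindent{\rm A)} For every $G$ the space $L_3(G)$ is nonzero, and $\Phi_G^{\otimes n}$ has an output of rank at most $(221\kappa)^n$.
\smallskip

\noindent{\rm B)} For generic $G$ every output of $\Phi_G$ has rank greater than $\sqrt{6d}$.
\smallskip

\noindent{\rm C)} If $\kappa\geq K_0$, there is a map $G$ such that
$$
S_p^{\min}(\Phi_G)\geq\tfrac12(1-2p)^2\ln d
$$
for all $p\in(0,1/2)$ satisfying $\kappa\geq K_0T_{p,d}^2$.
\end{theorem}

\begin{proof}
A) Since $3n\leq0.075\,d/\kappa$, Lemma \ref{exist} gives a unit vector $\Psi\in L_{3n}(G)$. Split the $3n$ factors into $n$ triples. The vector $\Psi$ is symmetric within each triple and is annihilated by $G$ on any two factors. Hence $\Psi\in L_3(G)^{\otimes n}$, and in particular $L_3(G)\neq0$.

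The output $\Phi_G^{\otimes n}(|\Psi\rangle\langle\Psi|)$ is the $n$-particle marginal of a symmetric tensor, so it is supported on $\Sym^nV$. Since $n\geq d/(80\kappa)$, its rank is at most
$$
\binom{d+n-1}{n}\leq\left(\frac{e(d+n)}{n}\right)^n\leq(e(80\kappa+1))^n\leq(221\kappa)^n.
$$

Claims B and C are Lemmas \ref{generic} and \ref{entropy}.
\end{proof}

\begin{corollary}\label{cor-1}
{\rm A)} For every $p\in[0,1/2)$ there is a constant $C_p$ with the following property. For all sufficiently large $d$ there is a channel $\Phi$ with output dimension $d$ and input dimension at most $d^3$ such that
$$
S_p^{\min}(\Phi)\geq\tfrac12(1-2p)^2\ln d\qquad\text{and}\qquad S_p^\infty(\Phi)\leq C_p.
$$
In particular, (\ref{weak}) fails for $f=S_p^{\min}$. One can take $C_0=\ln442$.
\smallskip

\noindent{\rm B)} A single channel satisfies these inequalities for all $p\in[0,1/2)$ simultaneously if $C_p$ is replaced by $2\ln\ln d+C$, where $C$ is an absolute constant.
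\end{corollary}

\begin{proof}
By Theorem \ref{main-1}A we have $S_p^\infty(\Phi_G)\leq S_0^\infty(\Phi_G)\leq\ln(221\kappa)$. For claim A take $\kappa=2$ if $p=0$, and $\kappa=\lceil K_0/(p(1-2p))^2\rceil$ otherwise. For claim B take $\kappa=\lceil K_0\ln^2d\rceil$; the case $p=0$ follows by letting $p\to0$.
\end{proof}

\begin{remark}\label{threshold}
For these channels the threshold $1/2$ cannot be improved. The codimension of $L_3(G)$ in $\Sym^3V$ is at most $\kappa d^2$, while $\dim\Sym^3V\geq d^3/6$. The average of $|v\rangle\langle v|^{\otimes3}$ over unit vectors $v$ is the maximally mixed state on $\Sym^3V$. So some unit vector in $L_3(G)$ has squared overlap at least $1-6\kappa/d$ with some $v^{\otimes3}$. Its Schmidt coefficients sum to at most $1+\sqrt{6\kappa}$. Hence, for every $G$,
$$
S_p^{\min}(\Phi_G)\leq2\ln(1+\sqrt{6\kappa})\quad\text{for all }p\geq1/2.
$$
\end{remark}

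\section{The Schmidt number}

Theorem \ref{main-1} produces one vector of low rank in a tensor power. To bound the Schmidt number of $\rho^{\otimes n}$ we must decompose the whole state into such vectors. This needs a different construction, based on polynomials in one variable.

\subsection{Basic lemmas}

We identify bipartite vectors with matrices, so that the Schmidt rank is the matrix rank. Fix positive integers $r$ and $n$, and put $k=3r-1$ and $D=kn+1\leq3rn$. In $\CC^D\otimes\CC^D$ consider the Hankel matrices
$$
H_s=\sum_{t=0}^s|t\rangle\otimes|s-t\rangle,\qquad0\leq s<D.
$$
If $s_0$ is the largest index with $h_{s_0}\neq0$, then $\sum_sh_sH_s$ has rank $s_0+1$. In particular,
\begin{equation}\label{hankel}
h_k\neq0\quad\Longrightarrow\quad\rank\sum_sh_sH_s\geq3r.
\end{equation}

We now enlarge the system so that every $H_s$ with $s\neq k$ becomes a combination of admissible product vectors, while (\ref{hankel}) survives up to a constant factor. Let
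$$
\Hil=\CC^D\oplus\bigoplus_{0\leq s<D,\;s\neq k}\CC^{s+1}.
$$
Let $\M\subset\Hil\otimes\Hil$ be the space of block matrices
\begin{equation}\label{block}
\begin{pmatrix}
\displaystyle\alpha H_k+\sum_{s\neq k}\sum_{t=0}^sc_{s,t}\,|t\rangle\otimes|s-t\rangle&\ast\\[2ex]
\ast&\displaystyle\bigoplus_{s\neq k}\bigl(\diag(c_{s,0},\dots,c_{s,s})+C_s\bigr)
\end{pmatrix}.
\end{equation}
Here $\alpha$ and $c_{s,t}$ are arbitrary numbers, $C_s$ is an arbitrary circulant matrix of size $s+1$, and the two starred blocks are arbitrary. Let $\M_0$ be the hyperplane $\alpha=0$. We regard each $H_s$ as a vector in $\Hil\otimes\Hil$ by adding zero blocks.

\begin{lemma}\label{gadget}
{\rm A)} We have $\M=\M_0\oplus\CC H_k$. The space $\M_0$ is spanned by product vectors and contains $H_s$ for all $s\neq k$.
\smallskip

\noindent{\rm B)} Every vector in $\M\setminus\M_0$ has Schmidt rank at least $r$.
\end{lemma}

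\begin{proof}
A) The first claim is clear. Let $|s,t\rangle$ be the standard basis of the summand $\CC^{s+1}$. The space $\M_0$ is spanned by three families of rank-one matrices:
\begin{itemize}
\item the matrix units of the starred blocks;
\item the projectors onto the Fourier basis of each $\CC^{s+1}$, which span the circulants;
\item the vectors $(|t\rangle+|s,t\rangle)\otimes(|s-t\rangle+|s,t\rangle)$.
\end{itemize}
To obtain $H_s$, take $c_{s,t}=1$ for all $t$, take $C_s=-I$, and set all other parameters to zero.
\smallskip

B) Suppose that the matrix (\ref{block}) has $\alpha\neq0$ and rank $q$. Let $q_s$ be the rank of $B_s=\diag(c_{s,0},\dots,c_{s,s})+C_s$. Then the upper left block has rank at most $q$, and $\sum_sq_s\leq q$.

Let $U$ be the cyclic shift on $\CC^{s+1}$. It commutes with $C_s$, so $B_s-U^{-a}B_sU^a$ is diagonal with entries $c_{s,t}-c_{s,t+a}$ (indices modulo $s+1$). This matrix has rank at most $2q_s$. Summing over $a$, we see that at most $2q_s(s+1)$ ordered pairs $(t,t')$ satisfy $c_{s,t}\neq c_{s,t'}$. So all but at most $2q_s$ of the numbers $c_{s,t}$ share one value $h_s$.

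Thus changing at most $2q$ entries of the upper left block turns it into $\sum_sh_sH_s$ with $h_k=\alpha$. This matrix has rank at most $3q$, and (\ref{hankel}) gives $q\geq r$.
\end{proof}

\begin{lemma}\label{frame}
For $1\leq l\leq n$ the vector
$$
\Psi_l=\sum_{s_1+\dots+s_l=kl}H_{s_1}\otimes\dots\otimes H_{s_l}
$$
belongs to $\M^{\otimes l}$ and has Schmidt rank at most $D$.
\end{lemma}

\begin{proof}
All the indices satisfy $s_i\leq kl<D$, so the first claim follows from Lemma \ref{gadget}A. For $0\leq t\leq kl$ put $w_t=\sum_{t_1+\dots+t_l=t}|t_1,\dots,t_l\rangle$. Then $\Psi_l=\sum_{t=0}^{kl}w_t\otimes w_{kl-t}$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main-2}
For all positive integers $r$ and $n$ there is a bipartite state $\rho$ with local dimensions at most $18r^2n^2$ such that
$$
\SN(\rho)\geq r\qquad\text{and}\qquad\SN(\rho^{\otimes n})\leq6rn.
$$
In particular, a finite-dimensional state can have arbitrarily large Schmidt number together with arbitrarily small zero-error entanglement cost.
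\end{theorem}

\begin{proof}
Note that $\dim\Hil\leq2D^2\leq18r^2n^2$. Put $e_0=H_k$ and choose a basis $e_1,\dots,e_N$ of $\M_0$ consisting of product vectors. For $\epsilon>0$ consider the operator
$$
\rho_\epsilon=\epsilon^2|e_0\rangle\langle e_0|+\sum_{j=1}^N|e_j\rangle\langle e_j|.
$$
Its support is $\M$. So each of its decompositions into pure states contains a vector in $\M\setminus\M_0$. By Lemma \ref{gadget}B the state $\rho=\rho_\epsilon/\Tr\rho_\epsilon$ has Schmidt number at least $r$.

For $\mathbf{j}\in\{0,\dots,N\}^n$ let $l(\mathbf{j})$ be the number of zero entries of $\mathbf{j}$, and put
$$
a_{\mathbf{j}}=\epsilon^{l(\mathbf{j})}\,e_{j_1}\otimes\dots\otimes e_{j_n}.
$$
Then $\rho_\epsilon^{\otimes n}=\sum_{\mathbf{j}}|a_{\mathbf{j}}\rangle\langle a_{\mathbf{j}}|$.

Define $b_{\mathbf{j}}$ by replacing the factor $e_0^{\otimes l(\mathbf{j})}$ of $a_{\mathbf{j}}$, on the positions where $j_i=0$, by $\Psi_{l(\mathbf{j})}$. If there are no such positions, put $b_{\mathbf{j}}=a_{\mathbf{j}}$. The other factors are product vectors, so $b_{\mathbf{j}}$ has Schmidt rank at most $D$ by Lemma \ref{frame}.

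The vector $\Psi_l$ equals $e_0^{\otimes l}$ plus terms in which at least one factor lies in $\M_0$. Therefore
$$
b_{\mathbf{j}}=a_{\mathbf{j}}+\sum_{\mathbf{i}:\;l(\mathbf{i})<l(\mathbf{j})}\epsilon^{\,l(\mathbf{j})-l(\mathbf{i})}\,\beta_{\mathbf{i}\mathbf{j}}\,a_{\mathbf{i}},
$$
with coefficients $\beta_{\mathbf{i}\mathbf{j}}$ that do not depend on $\epsilon$. The matrix of this change of basis tends to the identity as $\epsilon\to0$. Hence
$$
\rho_\epsilon^{\otimes n}=\sum_{\mathbf{i},\mathbf{j}}Q_{\mathbf{i}\mathbf{j}}(\epsilon)\,|b_{\mathbf{i}}\rangle\langle b_{\mathbf{j}}|,
$$
where the Hermitian matrix $Q(\epsilon)$ also tends to the identity.

Fix $\epsilon$ so small that $Q_{\mathbf{i}\mathbf{i}}\geq\sum_{\mathbf{j}\neq\mathbf{i}}|Q_{\mathbf{i}\mathbf{j}}|$ for all $\mathbf{i}$. It is well known that such a matrix is a sum of positive rank-one matrices, each supported on at most two indices. Indeed, take for each pair of indices the matrix with the same off-diagonal entries as $Q$ and with both diagonal entries $|Q_{\mathbf{i}\mathbf{j}}|$; what remains is diagonal and nonnegative. So $\rho^{\otimes n}$ is a mixture of combinations of at most two of the vectors $b_{\mathbf{j}}$, and $\SN(\rho^{\otimes n})\leq2D\leq6rn$.

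The last claim follows from $E_C^0(\rho)\leq\frac1n\ln(6rn)$.
\end{proof}

\begin{remark}
The state $\rho$ depends on $n$, and for small $\epsilon$ it is close to a separable state. Theorem \ref{main-2} is a statement about exact preparation only.
\end{remark}

\section{Applications to infinite-dimensional systems}

Given states $\rho_j$ on finite-dimensional spaces $\Hil_{A_j}\otimes\Hil_{B_j}$, we regard them as states on $(\bigoplus_j\Hil_{A_j})\otimes(\bigoplus_j\Hil_{B_j})$ and call them \emph{blocks}. Either party can read the block index $j$ by a local measurement.

\subsection{The zero-error entanglement cost}

The Schmidt number is lower semicontinuous. Its regularization loses this property, even along local truncations.

\begin{corollary}\label{cor-2}
For every $\delta>0$ there exist a state $\rho$ of an infinite-dimensional system $AB$ and finite-rank projectors $P_l\uparrow I_A$ and $Q_l\uparrow I_B$ such that the states $\rho^{(l)}$ proportional to $(P_l\otimes Q_l)\rho(P_l\otimes Q_l)$ satisfy
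$$
E_C^0(\rho^{(l)})\leq\delta\quad\text{for all }l,\qquad\text{while}\qquad E_C^0(\rho)=+\infty.
$$
Since $\rho^{(l)}\to\rho$, the function $E_C^0$ has no faithful local lower bound at $\rho$.
\end{corollary}

\begin{proof}
By Theorem \ref{main-2} there are blocks $\rho_j$ and integers $n_j$ with $\SN(\rho_j)\geq j$ and $\SN(\rho_j^{\otimes n_j})\leq e^{\delta n_j}$. By submultiplicativity there are constants $c_j\geq1$ such that $\SN(\rho_j^{\otimes n})\leq c_je^{\delta n}$ for all $n$.

Let $\rho=\sum_{j\geq1}2^{-j}\rho_j$, and let $P_l$ and $Q_l$ project onto the first $l$ summands. Every $\rho_j$ is obtained from $\rho^{\otimes n}$ by partial traces and local filtering. So $\SN(\rho^{\otimes n})=+\infty$ for all $n$.

The state $(\rho^{(l)})^{\otimes n}$ is a mixture of states $\rho_{j_1}\otimes\dots\otimes\rho_{j_n}$ with all $j_i\leq l$. Each of them has Schmidt number at most $c_1\cdots c_l\,e^{\delta n}$. Hence $E_C^0(\rho^{(l)})\leq\delta$.
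\end{proof}

\subsection{The entanglement cost with vanishing error}

Here we prove the reduction stated in the Introduction. The \emph{entanglement of formation} $E_F(\rho)$ is the infimum of the mean entropy of entanglement over decompositions of $\rho$ into pure states. Countable and continuous decompositions give the same lower semicontinuous function \cite{MSZ}. Put $E_F^\infty(\rho)=\inf_n\frac1nE_F(\rho^{\otimes n})$.

The \emph{entanglement cost} $E_C(\rho)$ is the infimum of the rates $R$ such that $\rho^{\otimes n}$ can be prepared by LOCC, with trace distance error tending to zero, from a maximally entangled state of Schmidt rank at most $e^{nR}$.

We use the following known facts.
\begin{itemize}
\item[(E1)] $E_F$ does not increase on average under local measurements and partial traces. So a mixture $\rho=\sum_jq_j\rho_j$ of blocks satisfies $E_F(\rho^{\otimes n})\geq\sum_jq_jE_F(\rho_j)$ for all $n$.
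\item[(E2)] On finite-dimensional states $E_C=E_F^\infty$ \cite{HHT,YKHL}, and this function is convex \cite{DHR}.
\item[(E3)] If a finite-dimensional state $\omega$ of $n$ pairs has average one-pair marginal $\bar\omega$, then $E_C(\omega)\geq nE_C(\bar\omega)$ \cite[Corollary 4]{WBKBK}.
\end{itemize}

\begin{proposition}\label{reduction}
The following statements are equivalent:
\begin{itemize}
\item[{\rm(i)}] there is a constant $K$ such that $E_F\leq K(E_C+1)$ on all finite-dimensional states;
\item[{\rm(ii)}] every state with finite entanglement cost has finite entanglement of formation.
\end{itemize}
They hold if (\ref{formula}) is valid for all states. They also hold if $E_F^\infty$ is lower semicontinuous. They imply that $S_1^{\min}(\Phi)\leq K(S_1^\infty(\Phi)+1)$ for all finite-dimensional channels $\Phi$.
\end{proposition}

\begin{proof}
Assume (i). Any state $\rho$ is a limit of finite-dimensional states $\rho^{(l)}$ obtained from it by local channels, and $E_C(\rho^{(l)})\leq E_C(\rho)$. The lower semicontinuity of $E_F$ gives $E_F(\rho)\leq K(E_C(\rho)+1)$, which proves (ii).

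Still assuming (i), let $L$ be the range of a Stinespring isometry of $\Phi$, and let $\Psi\in L^{\otimes n}$ attain $S_1^{\min}(\Phi^{\otimes n})$. The average one-pair marginal $\bar\omega$ of $\Psi$ is supported on $L$. By (E3),
$$
S_1^{\min}(\Phi)\leq E_F(\bar\omega)\leq K(E_C(\bar\omega)+1)\leq K\left(\tfrac1nS_1^{\min}(\Phi^{\otimes n})+1\right).
$$
This proves the last claim.

Now assume that (i) fails. We construct a state $\rho$ that violates (ii) and (\ref{formula}), and at which $E_F^\infty$ is not lower semicontinuous. Let $\rho_0$ be a product block and $n_0=1$. For $k=1,2,\dots$ choose a block $\rho_k$ such that the number $q_k=1/(kE_F(\rho_k))$ satisfies
\begin{equation}\label{choice}
q_k(E_C(\rho_k)+1)\leq2^{-k-1}/n_{k-1}.
\end{equation}
By (E2) the state
$$
\sigma_k=\Bigl(1-\sum_{j=1}^kq_j\Bigr)\rho_0+\sum_{j=1}^kq_j\rho_j
$$
has $E_C(\sigma_k)\leq1/2$. Choose $n_k>n_{k-1}$ so that for all $n\geq n_k$ the state $\sigma_k^{\otimes n}$ can be prepared with error at most $1/k$ from Schmidt rank at most $e^n$.

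Let $\rho=\lim_k\sigma_k$. By (E1), $E_F(\rho^{\otimes n})\geq\sum_k1/k=+\infty$ for all $n$. So $E_F^\infty(\rho)=+\infty$, although $E_F^\infty(\sigma_k)\leq1/2$. It remains to show that $E_C(\rho)\leq2$.

Let $n_k\leq n<n_{k+1}$. By (\ref{choice}) the trace distance between $\rho^{\otimes n}$ and $\sigma_{k+1}^{\otimes n}$ is at most $n\sum_{j\geq k+2}q_j\leq2^{-k}$. The state $\sigma_{k+1}^{\otimes n}$ is obtained from $\sigma_k^{\otimes n}$ as follows.
\begin{itemize}
\item Alice reads the block indices. She marks each pair with index $0$ independently, with probability $q_{k+1}/(1-\sum_{j=1}^kq_j)$.
\item For each marked pair she draws a vector from an optimal ensemble of $\rho_{k+1}$.
\item The marked pairs are replaced by the tensor product $\chi$ of these vectors.
\end{itemize}
The mean of $S(\chi_A)$ is $nq_{k+1}E_F(\rho_{k+1})=n/(k+1)$. The eigenvalues of $\chi_A$ below $e^{-n}$ have total weight at most $S(\chi_A)/n$. So $\chi$ is within trace distance $\sqrt{S(\chi_A)/n}$ of a pure state of Schmidt rank at most $e^n$. Preparing that state instead adds a mean error of at most $(k+1)^{-1/2}$.

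Altogether, $\rho^{\otimes n}$ is prepared from Schmidt rank at most $e^{2n}$ with error at most $1/k+(k+1)^{-1/2}+2^{-k}$. This tends to zero as $n\to\infty$.
\end{proof}

\begin{remark}
Thus a proof of (\ref{formula}) for all states would establish at $p=1$ an inequality that is true for every $p>1$ by \cite{GYZ} and false for every $p<1/2$ by Corollary \ref{cor-1}. We do not know whether statement (i) holds.
\end{remark}

\end{document}
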